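# Four rates of nonlinearity recovery in two-input Hammerstein systems with inputs on a closed curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery of one branch of a two-branch Hammerstein system with Lipschitz nonlinearities is examined when the i.i.d. input pairs lie on a smooth closed curve. The curve need not be convex or simple, and its parameter has a density bounded above and below. A semi-recursive Haar scheme that knows neither the curve nor the dynamics is shown to attain the pointwise minimax error up to a constant. For an open and dense set of curves, this error is at most of order $k^{-1/3}$ times $(\log k)^{2/3}$, $(\log k)^{1/3}$, $(\log\log k)^{2/3}$ or $1$, according as the *depth* of the estimation point is 1, 2, 3 or larger. The last bound is exact at non-critical input values, and the first three are exact under a contraction condition. Each of the four orders is the exact one on a nonempty open set of curves and points.

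**Keywords:** Hammerstein system, MISO system, non-parametric recursive identification, dependent inputs, minimax rate.

## 1. Introduction

The inputs of a plant often cannot be set independently. Two signals may, for instance, be periodic waveforms locked to a common phase. Neither is then a function of the other in general, yet their joint values fill only a curve.

Śliwiński, Hasiewicz and Wachel (2013) recover a Hammerstein nonlinearity at the rate $k^{-1/3}$ of Stone (1980) by a semi-recursive Haar scheme. In their Section 6.1 they consider two multi-branch structures:

- the MISO system with independent inputs, where regression isolates each nonlinearity;
- the Uryson system with identical inputs, where it yields only a weighted sum of them.

We ask what happens in between. *Can a branch be recovered when the two inputs trace a closed curve, and how fast?*

In statistical terms this is estimation of an additive component. The known rates (Stone, 1985; Mammen *et al.*, 1999; Horowitz *et al.*, 2006; Ferrere *et al.*, 2026) require a joint density of the covariates, which does not exist here. Possible non-uniqueness is known as concurvity (Buja *et al.*, 1989). Its deterministic study by means of alternately horizontal and vertical paths goes back to Diliberto and Straus (1951). On a convex curve such paths define a circle map, the chess billiard (John, 1941; Nogueira and Troubetzkoy, 2020; Dyatlov *et al.*, 2021). On a general curve they branch, and we know of no earlier convergence rates for that case. Our results are as follows:

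1. For every joint input law, the minimax error is reduced to a modulus of continuity, which one semi-recursive scheme attains up to a term $k^{-1/2}$ (Theorem 1). This adapts the method of Donoho (1994) to unknown dynamics and arbitrarily correlated noise.

2. The curves that we call *anchored* form an open and dense set among all smooth closed curves (Theorem 2). On them, confining the inputs to a curve costs at most a factor $(\log k)^{2/3}$ (Theorem 3).

3. Branching reduces this cost to $(\log k)^{1/3}$, then to $(\log\log k)^{2/3}$, and then removes it. The three nontrivial factors are exact at *tame* points, and all four cases persist under perturbation (Theorem 4). Among anchored curves, the positively curved convex ones are as bad as possible.

There are limitations. We treat two branches and Lipschitz nonlinearities only. We give no explicit rate for curves that are not anchored. At points of depth at most 3 that are not tame, our upper and lower bounds differ by the logarithmic factor.

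## 2. Problem statement

The system is

$$y_k=\sum_{i=0}^\infty\lambda_i m(x_{k-i})+\sum_{i=0}^\infty\omega_i\eta(u_{k-i})+z_k, \tag{1}$$

and $(x_k,u_k,y_k)$ is observed for $k=1,2,\ldots$. We assume the following:

**A1.** The pairs $(x_k,u_k)$, $k\in\mathbb Z$, are i.i.d. with a law $P$ on $[0,1]^2$.

**A2.** The functions $m$ and $\eta$ are Lipschitz on $[0,1]$ with constant 1.

**A3.** $\lambda_0=\omega_0=1$ and $\sum_i(|\lambda_i|+|\omega_i|)\le\Lambda$, where $\Lambda\ge2$.

**A4.** The noise is independent of the inputs and $Ez_k^2\le\sigma^2$, where $\sigma>0$. Its correlation is arbitrary.

From Section 4.1 on we also assume:

**A5.** $(x_k,u_k)=(X(\theta_k),U(\theta_k))$, where the $\theta_k$ are i.i.d. on $\mathbb T=\mathbb R/\mathbb Z$ with a density bounded above and away from zero. Each of the $C^\infty$ functions $X,U:\mathbb T\to(0,1)$ has nondegenerate critical points, called *folds*, with distinct critical values.

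The curves allowed by A5 are open and dense in $C^\infty(\mathbb T,(0,1)^2)$.

A constant can be moved from one branch to the other, so the target at an estimation point $a$ is $\mu(a)=m(a)-Em(x_1)$. For a given $P$ put

$$R_k(a)=\inf_{\hat\mu}\ \sup\ \big(E[\hat\mu-\mu(a)]^2\big)^{1/2}.$$

The infimum is over all estimates based on $k$ measurements, and the supremum is over all systems satisfying A2–A4. Writing $g(x,u)=m(x)+\eta(u)$, define

$$\Omega_a(\varepsilon)=\sup\{|\mu(a)|:\ m,\eta\text{ satisfy A2},\ Eg^2(x_1,u_1)\le\varepsilon^2\}. \tag{2}$$

By scaling, $\Omega_a(s\varepsilon)\le s\,\Omega_a(\varepsilon)$ for $s\ge1$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $k$, $\varepsilon$, $m$ and $\eta$.

**Remark 1.** Our lower bounds hold even when the branches share one known linear block, $\lambda_i=\omega_i$. If the responses were known and not proportional, regressions at two different lags would separate the branches directly.

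## 3. Identification algorithm

Take the scale $K(k)=\lfloor\frac12\log_2k\rfloor$. The $K$th *epoch* consists of the $3\cdot4^K$ instants with $K(k)=K$. During it we use the dyadic squares $Q$ of side $2^{-K}$, with centres $(x_Q,u_Q)$.

**Algorithm 1.**

*Update.* Start each epoch with $\kappa_Q=\hat g_Q=0$. When $(x_k,u_k)\in Q$, set

$$\kappa_Q\leftarrow\kappa_Q+1,\qquad \hat g_Q\leftarrow\hat g_Q+(y_k-\hat g_Q)/\kappa_Q .$$

*Read-out.* At time $k$ use the squares visited in the epoch $K=K(k)-1$, of length $n=3\cdot4^K$. For weights with $\sum v_Q=0$ put

$$\beta(v)=\int_0^1\Big|\sum_{x_Q>s}\Big(v_Q+\frac{\kappa_Q}{n}\Big)-I(a>s)\Big|\,ds+\int_0^1\Big|\sum_{u_Q>s}v_Q\Big|\,ds$$

and $V^2(v)=\sum v_Q^2/\kappa_Q$. Let $v$ minimize the strictly convex function $\beta^2+V^2$, and output

$$\hat\mu_k(a)=\sum_Q v_Q\hat g_Q .$$

The update is the Haar recursion of Śliwiński *et al.* (2013), run on squares and restarted when the scale changes. Under A5 only $O(\sqrt k)$ numbers are stored. Integration by parts shows that

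$$\beta(v)=\sup_{m,\eta}\Big|\sum_Qv_Qg(x_Q,u_Q)-m(a)+\frac1n\sum_Q\kappa_Qm(x_Q)\Big|, \tag{3}$$

with the supremum over A2. Thus $\beta$ measures the worst-case bias.

## 4. Convergence of the algorithm

**Theorem 1.** *Let A1–A4 hold. There are $c,C>0$, depending only on $\Lambda$ and $\sigma$, such that for all $a\in[0,1]$ and $k\ge16$,*

$$c\,\Omega_a(k^{-1/2})\le R_k(a)\le\sup\big(E[\hat\mu_k(a)-\mu(a)]^2\big)^{1/2}\le C\big[\Omega_a(k^{-1/2})+k^{-1/2}\big].$$

*Proof.* Take $\lambda_i=\omega_i$, Gaussian white noise of variance $\sigma^2$, and a pair $(m,\eta)$ admissible in (2) with $\varepsilon=k^{-1/2}$. Even if all past inputs are revealed, the Kullback–Leibler divergence between the data laws for $(m,\eta)$ and $(-m,-\eta)$ is at most $2\Lambda^2/\sigma^2$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives the first inequality. The last one is proved in Appendix A. ■

Taking $m(x)=\varepsilon|x-a|$ and $\eta=0$ gives $\Omega_a(\varepsilon)\ge\varepsilon E|x_1-a|$ for $\varepsilon\le1$. Under A5 the term $k^{-1/2}$ is therefore absorbed, and Algorithm 1 has error of order $R_k(a)$.

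### 4.1. Anchored curves

An *$X$-move* is a diffeomorphism $\gamma$ between open arcs of $\mathbb T$ with $X\circ\gamma=X$. A *$U$-move* is defined likewise. A *transfer* is a finite composition of moves.

A *sink* is an open arc $B$ together with a transfer $f$ such that $f(\bar B)\subset B$ and $0<f'<1$ on $\bar B$. The fixed point $p$ of $f$ is its *centre*. With $\rho=f'(p)$ we have $(f^n)'\asymp\rho^n$ on $\bar B$. For example, a self-crossing of the curve produces a sink if the two slopes are finite, nonzero and of different moduli.

The curve is *anchored* if every point of $\mathbb T$ is taken into some sink by some transfer.

**Theorem 2.** *The anchored curves satisfying A5 form an open and dense subset of $C^\infty(\mathbb T,(0,1)^2)$.*

*Proof.* See Appendix B. ■

### 4.2. Convergence rate

Let $p_0=t\in\mathbb T$. The *depth* of $t$ is the supremum of those $d$ for which there are sinks $B_1,\ldots,B_d$, with centres $p_i$, and transfers $h_i$ such that

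$$h_i(p_{i-1})\in B_i\setminus\{p_i\},\qquad i=1,\ldots,d. \tag{4}$$

The sinks need not be distinct. Centres themselves are assigned infinite depth. Transfers take centres to centres, so every point of an anchored curve has depth at least 1. Put

$$r_d(k)=k^{-1/3}\times\begin{cases}(\log k)^{2/3},&d=1,\\ (\log k)^{1/3},&d=2,\\ (\log\log k)^{2/3},&d=3,\\ 1,&4\le d\le\infty.\end{cases}$$

**Theorem 3.** *Let A1–A5 hold for an anchored curve, and let $a=X(t)$, where $t$ has depth $d$. Then $R_k(a)\lesssim r_d(k)$. If $a$ is not a critical value of $X$, then also $R_k(a)\gtrsim k^{-1/3}$. The constants may depend on $P$ and $a$.*

*Proof.* By Theorem 1 it suffices to bound $\Omega_a(\varepsilon)$ for small $\varepsilon$. For the lower bound take $m(x)=(b-|x-a|)_+$ and $\eta=0$. Then $Eg^2\lesssim b^3$ and $\mu(a)=b-O(b^2)$.

For the upper bound let $(m,\eta)$ be admissible in (2), with $Em(x_1)=0$. Put $M=m\circ X$ and $G=M+\eta\circ U$, and let $\|\cdot\|_I$ be the Lebesgue $L^2$ norm on $I$. Then $M$ has a bounded Lipschitz constant and $\|G\|_{\mathbb T}\lesssim\varepsilon$. The difference $M\circ\gamma-M$ vanishes for an $X$-move and equals $G\circ\gamma-G$ for a $U$-move. Hence, for each fixed transfer $\gamma$ and compact arc $I$ in its domain,

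$$\|M\circ\gamma-M\|_I\lesssim\varepsilon. \tag{5}$$

*Mean square bound.* In a sink, telescoping and a change of variables give

$$\|M-M(p)\|_B\le\|M\circ f^n-M(p)\|_B+\sum_{j<n}\|(M\circ f-M)\circ f^j\|_B\lesssim\rho^n+\varepsilon\rho^{-n/2}.$$

This is $O(\varepsilon^{2/3})$ when $\rho^n\asymp\varepsilon^{2/3}$.

Cover $\mathbb T$ by finitely many open arcs whose closures are transferred into sinks. By (5), on each of them $M$ is within $O(\varepsilon^{2/3})$ of a constant in $L^2$. The constants of overlapping arcs differ by $O(\varepsilon^{2/3})$. Since $\mathbb T$ is connected and $EM(\theta_1)=0$,

$$\|M\|_{\mathbb T}\lesssim\varepsilon^{2/3},\qquad |M(p)|\lesssim\varepsilon^{2/3}\ \text{ for each fixed centre }p. \tag{6}$$

This settles the case where $t$ is a centre. Otherwise replace $d$ by $\min(d,4)$ and take a chain (4), with contractions $f_i$ and multipliers $\rho_i$.

*Disjoint copies.* Put $J_d=B_d$ and proceed for $i=d,\ldots,1$. After composing $h_i$ with a power of $f_i$, we have $h_i(p_{i-1})\in J_i\setminus\{p_i\}$. Choose an open arc $J_{i-1}\ni p_{i-1}$, inside $B_{i-1}$ if $i>1$, so short that $h_i(\bar J_{i-1})\subset J_i$ and the arcs $f_i^nh_iJ_{i-1}$, $n\ge0$, are disjoint. All of them lie in $J_i$. With $J=J_0$, induction shows that the arcs

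$$f_d^{n_d}h_d\cdots f_1^{n_1}h_1J,\qquad n_1,\ldots,n_d\ge0, \tag{7}$$

are pairwise disjoint.

Write $f=f_d$ and $\rho=\rho_d$. For $\nu=(n_1,\ldots,n_{d-1})$, let $\ell=\ell(\nu)$ be the integer with $\rho^{\ell+1}<\prod_{i<d}\rho_i^{n_i}\le\rho^\ell$. For $l\ge\ell(\nu)$, let $\gamma_{\nu,l}$ be the transfer in (7) with $n_d=l-\ell(\nu)$. Then $|\gamma_{\nu,l}'|\asymp\rho^l$ on $J$. Put

$$e_{\nu,l}=\|M\circ f-M\|_{\gamma_{\nu,l}J},\qquad e_l^2=\sum_{\nu:\,\ell(\nu)\le l}e_{\nu,l}^2 .$$

By (5) and disjointness, $\sum_le_l^2\lesssim\varepsilon^2$. Telescoping as before, for $n\ge\ell(\nu)$,

$$\|M\circ\gamma_{\nu,n}-M\|_J\lesssim\varepsilon\rho^{-\ell(\nu)/2}+\sum_{l=\ell(\nu)}^{n-1}\rho^{-l/2}e_{\nu,l}. \tag{8}$$

The first term collects the contributions of the $h_i$ and the geometric sums from $f_1,\ldots,f_{d-1}$.

*Passing through the scales.* Set

$$s_n=n^{-(d-1)/2},\qquad S=\sum_{n\le\log(1/\varepsilon)}s_n,\qquad b=(\varepsilon^2/S)^{1/3}. \tag{9}$$

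Let $A_n$ be the mean of $M$ over $[t,t+w_n]$, where $w_n=bs_n\rho^{-n}$. Let $L$ be the last index up to which all these arcs lie in $J$. Then $w_{n+1}\asymp w_n$, $w_L\asymp1$ and $L\asymp\log(1/\varepsilon)$. Also $|M(t)-A_1|\lesssim b$, and $|A_L|\lesssim\varepsilon^{2/3}$ by (6).

Let $n<L$ and $\ell(\nu)\le n/2$. On the $n$th and $(n+1)$th arcs, $M\circ\gamma_{\nu,n}$ oscillates by $O(bs_n)$. So (8) gives

$$|A_{n+1}-A_n|\lesssim bs_n+(bs_n)^{-1/2}\Big[\varepsilon\rho^{n/4}+\sum_{l=\ell(\nu)}^{n-1}\rho^{(n-l)/2}e_{\nu,l}\Big].$$

There are at least $cn^{d-1}=cs_n^{-2}$ such indices $\nu$. Averaging over them and using the Cauchy–Schwarz inequality, we get

$$|A_{n+1}-A_n|\lesssim bs_n+(s_n/b)^{1/2}q_n,\qquad q_n=\frac{\varepsilon\rho^{n/4}}{s_n}+\sum_{l<n}\rho^{(n-l)/2}e_l .$$

Young's convolution inequality yields $\sum q_n^2\lesssim\varepsilon^2$. Summing over $n<L$,

$$|M(t)|\lesssim\varepsilon^{2/3}+bS+\varepsilon(S/b)^{1/2}\lesssim(\varepsilon S)^{2/3}.$$

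For $\varepsilon=k^{-1/2}$ the right-hand side is of order $r_d(k)$. ■

**Remark 2.** About $\log k$ scales separate a point value from an average over a fixed arc. The $n$th of them can be measured at about $n^{d-1}$ disjoint places on the curve. The four rates are the four orders of growth of the partial sums of $\sum n^{-(d-1)/2}$.

## 5. Exactness of the rates

Regard each $t\in\mathbb T$ as an edge of a bipartite graph, joining the vertex $X(t)$ on the $x$-axis to the vertex $U(t)$ on the $u$-axis. A *bolt* of length $n$ is a non-backtracking path of edges $t_0,\ldots,t_n$. Thus consecutive points are different and share alternately their $X$-value and their $U$-value, starting with either.

We call $t$ *tame* if the bolts starting at $t$ have two properties:

**T1.** Along them, $X$ and $U$ stay a fixed positive distance from their respective critical values. Each step is then realized by a unique germ of a move.

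**T2.** For some $C,c>0$, the transfer along any $n$ consecutive steps has derivative at most $Ce^{-cn}$ in modulus.

**Lemma 1.** *Let $t$ be tame.*

*(a) There is an open arc $J$ centred at $t$ to which every bolt from $t$ extends as a transfer $\gamma$, with $|\gamma'|\asymp|\gamma'(t)|$ uniformly. For each $t'\in J$, the component of $t'$ in the graph is a tree and has no other edge in $J$. The map $\gamma(t)\mapsto\gamma(t')$ is an isomorphism of the components.*

*(b) The depth of $t$ equals $d<\infty$ if and only if the number of bolts from $t$ of length at most $n$ is $\asymp n^d$.*

*(c) Tameness and depth are unchanged by small perturbations of the curve and of $t$.*

The proof is in Appendix C.

**Theorem 4.** *Under the assumptions of Theorem 3, if $t$ is tame, then*

$$R_k(a)\asymp r_d(k).$$

*For each $d=1,2,3,4$, this relation holds on a nonempty open set of pairs (curve, estimation point).*

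*Proof.* By Theorem 3, only the lower bound for $d\le3$ is needed. Use the notation (9). Take $J$ from Lemma 1 and $L=\lfloor\log_2(|J|/4b)\rfloor$. On $J$ define

$$\phi_l(t')=\sum_{n=l}^L\big(bs_n-2^{-n}|t'-t|\big)_+,\qquad l\ge1 .$$

These functions vanish near the ends of $J$, and $|\phi_l'|\le2^{1-l}$.

To a bolt $\gamma$ from $t$, including the trivial one, assign the level

$$l(\gamma)=\max\{1,\lceil-\log_2|\gamma'(t)|\rceil\}.$$

Then $|\gamma'|\asymp2^{-l(\gamma)}$ on $J$. Give each vertex of the tree of $t$ the least level of its edges. By T1, the levels $l_x$ and $l_u$ of the two ends of the edge $\gamma(t)$ differ from $l(\gamma)$ by $O(1)$. Set

$$m(X(\gamma t'))=\phi_{l_x}(t'),\qquad \eta(U(\gamma t'))=-\phi_{l_u}(t'),\qquad t'\in J,$$

and let $m$ and $\eta$ vanish elsewhere.

By Lemma 1(a), different vertices on the same axis give disjoint intervals, so the definition is consistent. By T1, $|X'|$ and $|U'|$ are bounded below on the arcs $\gamma J$ if $J$ is short. Hence $m$ and $\eta$ have bounded Lipschitz constants.

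The function $m\circ X+\eta\circ U$ vanishes off the disjoint arcs $\gamma J$. On $\gamma J$ it equals $(\phi_{l_x}-\phi_{l_u})\circ\gamma^{-1}$. This consists of boundedly many tents of height and width $O(bs_{l(\gamma)})$, and it is zero unless $l(\gamma)\le L+O(1)$. By T2 and Lemma 1(b), $O(n^d)$ bolts have level at most $n$. Summation by parts gives

$$Eg^2\lesssim b^3\sum_{n\le L+O(1)}n^{d-1}s_n^3\lesssim b^3S=\varepsilon^2 .$$

On the other hand, $m(a)=\phi_1(t)\asymp bS$. Disjointness gives $\sum_\gamma|\gamma'(t)|\lesssim1$, so

$$Em(x_1)\lesssim\int_J\phi_1\lesssim b^22^L\lesssim b .$$

Since $S\to\infty$ for $d\le3$, we obtain $\mu(a)\gtrsim bS=(\varepsilon S)^{2/3}$. Dividing $(m,\eta)$ by a constant makes the pair admissible in (2), and Theorem 1 proves the first assertion. The second is shown in Example 2. ■

### 5.1. Examples

**Example 1 (convex curves).** Let $X$ and $U$ have two folds each, as on a positively curved convex curve. The nontrivial moves are then two involutions of $\mathbb T$, whose composition $T$ is the chess billiard.

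Suppose the curve is anchored. Then $T$ has periodic points. Each is a centre, because a finite orbit can enter a sink only at its centre. No fold is periodic, since the involution fixing it conjugates $T$ to $T^{-1}$ and would force the multiplier 1.

If $t$ is neither periodic nor in the orbit of a fold, its two infinite bolts converge geometrically to periodic orbits. So $t$ is tame and has depth 1. For all but countably many $a\in X(\mathbb T)$ we thus have

$$R_k(a)\asymp k^{-1/3}(\log k)^{2/3}.$$

**Example 2 (every depth occurs).** Let $U$ have two folds. Choose $X$ so that the part of the curve with $u\in[\frac14,\frac34]$ consists of the graphs $x=u$ and $x=\varphi(u)$, while $x\notin[\frac14,\frac34]$ on the rest. A bolt in this part follows $\varphi$ for some time and thereafter follows inverse branches of $\varphi$.

Start from an increasing diffeomorphism $\varphi_0$ of $[\frac14,\frac34]$ with consecutive interior fixed points

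$$p_1<c_1<\cdots<p_d<c_d,\qquad \varphi_0'(p_i)>1>\varphi_0'(c_i).$$

Choose short closed intervals $E_i\subset(p_i,c_i)$, and let $a\in E_d$. For each $i<d$, add to $\varphi_0$ an upward spike supported in $E_i$, creating one maximum and one minimum. Place the maximum value in $(p_{i+1},c_{i+1})$, outside the $\varphi_0$-orbit of $E_{i+1}$. The minimum value lies in $\varphi_0(E_i)$. This defines $\varphi$.

The forward orbit of $a$ tends to $c_d$ and eventually stops branching. Backward orbits from $E_i$ tend to $p_i$. For $i>1$, every value near $p_i$ has two extra preimages, both in $E_{i-1}$. The values visited lie in the $\varphi_0$-orbit of $a$ or in backward $\varphi_0$-orbits of the $E_i$, so T1 holds. All but boundedly many steps of a bolt are spent contracting towards a fixed point, so T2 holds.

Apart from the forward ray, a bolt is determined, up to boundedly many choices, by the times it spends near $p_d,\ldots,p_1$. These times can be chosen freely. Hence there are $\asymp n^d$ bolts of length at most $n$, and the depth is $d$. By Lemma 1(c) and Theorem 2, a nonempty open set of nearby pairs consists of anchored curves with tame points of depth $d$.

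**Example 3 (a curve that is not anchored).** Two phases of a three-phase supply are, up to scaling, $X=\cos2\pi\theta$ and $U=\cos2\pi(\theta+\frac13)$. Here $4X^3-3X=4U^3-3U$, so branches with common dynamics cannot be separated at all. Some hypothesis on the curve is therefore necessary in Theorem 3.

## 6. Conclusions

A Lipschitz branch of a two-input Hammerstein system can be recovered when the inputs trace a generic closed curve, and the exponent $1/3$ of the independent case survives. The remaining cost depends on the estimation point. At tame points it is determined exactly by how fast the horizontal and vertical paths from that point multiply. Algorithm 1 attains the optimal order without locating any of these paths. Whether, for a generic curve and point, depth at most 3 implies tameness is left open.

## Appendix A. Error of the algorithm

Sums over $l$ run over the epoch used. Its length satisfies $n\ge\max(12,3k/16)$ and $2^{-K}\sqrt n=\sqrt3$. The weights sum to zero, so we may assume $m(0)=\eta(0)=0$.

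*Reduction to $\beta$ and $V$.* Put $W_l=v_Q/\kappa_Q$ when $(x_l,u_l)\in Q$. Then $\hat\mu_k(a)=\sum W_ly_l$, $\sum W_l=0$ and $\sum W_l^2=V^2$. By (3),

$$\Big|\sum_lW_lg(x_l,u_l)-\mu(a)\Big|\le\beta+\sqrt3\,V+\Big|\frac1n\sum_Q\kappa_Qm(x_Q)-Em(x_1)\Big|,$$

and the last term has second moment $O(1/n)$.

Condition on the noise, on the inputs outside the epoch, and on the unordered inputs inside it. The order of the latter is uniformly random, and each carries its weight with it. Hence $EW_l^2=V^2/n$, and $EW_lW_{l'}=-V^2/(n(n-1))$ for $l\ne l'$. It follows that

$$E\Big(\sum W_lz_l\Big)^2\le\frac{V^2}{n-1}\sum z_l^2 .$$

Now fix a lag $i\ge1$ and let $\zeta_l=\lambda_im(x_l)+\omega_i\eta(u_l)$, so that $|\zeta_l|\le|\lambda_i|+|\omega_i|$. Expand $(\sum W_l\zeta_{l-i})^2$. There are at most $3n$ pairs with $|l-l'|\in\{0,i\}$, and for them $E|W_lW_{l'}|\le V^2/n$.

For any other pair, condition also on the inputs at times $l-i$ and $l'-i$. This removes at most two weights, so the remaining ones have squared sum at most $2V^2$. The conditional mean of $W_lW_{l'}$ is then at most $2V^2/((n-2)(n-3))$ in modulus. Therefore

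$$E\Big(\sum W_l\zeta_{l-i}\Big)^2\le7(|\lambda_i|+|\omega_i|)^2V^2 .$$

Apply Minkowski's inequality over $i$ and remove the conditioning. Since $V$ is independent of the noise,

$$E[\hat\mu_k(a)-\mu(a)]^2\lesssim E\min_v(\beta^2+V^2)+1/n. \tag{10}$$

*Ideal weights.* Let $\varepsilon=n^{-1/2}$ and $\Omega=\Omega_a(\varepsilon)$, and let norms be those of $L^2(P)$. We claim that some function $w$ satisfies

$$Ew=0,\qquad\|w\|\le\Omega/\varepsilon,\qquad|E[wg]-\mu(a)|\le\Omega\ \text{ for all pairs in A2}. \tag{11}$$

If $\Omega=0$, take $w=0$. Otherwise put $\tau=\Omega/\varepsilon^2$ and maximize $\mu(a)-\frac\tau2\|g\|^2$ over A2. A maximizer $(m^*,\eta^*)$ exists by the Arzelà–Ascoli theorem. With $w=\tau g^*$, the first-order condition reads

$$\mu(a)-E[wg]\le\mu^*(a)-\tau\|g^*\|^2\le\Omega\,[\max(1,s)-s^2],\qquad s=\|g^*\|/\varepsilon .$$

The zero pair shows that $s\le1$. Adding constants to $\eta$ shows that $Ew=0$. Changing the sign of the pair completes (11).

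*Empirical weights.* Put $W_l^0=(w(x_l,u_l)-\bar w)/n$, where $\bar w$ is the sample mean of $w$. Let $v_Q^0$ be the sum of the $W_l^0$ over the inputs in $Q$. Then

$$EV^2(v^0)\le E\sum(W_l^0)^2\le\|w\|^2/n\le\Omega^2 .$$

With $P_n$ the empirical law, (3) and (11) give

$$\beta(v^0)\le\Omega+2^{-K}\Big(1+\sum|W_l^0|\Big)+2|\bar w|+\sup|(P_n-P)(wg)|+\sup|(P_n-P)m|.$$

Since $m(x)=\int_0^1m'(s)I(x>s)\,ds$,

$$\sup_m|(P_n-P)(wm)|\le\int_0^1\big|(P_n-P)\big(w\,I(x>s)\big)\big|\,ds .$$

The right-hand side has second moment at most $\|w\|^2/n$. The same argument applies to $\eta$, and with 1 in place of $w$. Hence $E\beta^2(v^0)\lesssim\Omega^2+1/n$, and (10) proves Theorem 1. ■

## Appendix B. Density of anchored curves

We use the distortion estimate of Schwartz (1963). Step 1 below follows Dyatlov *et al.* (2021, Lemma 2.7), Step 2 adapts Sacksteder (1965), and Step 3 uses a monotone closing argument in the spirit of Peixoto (1962).

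**Lemma 2.** *Let $\gamma_1,\gamma_2,\ldots$ be diffeomorphisms of arcs such that each $\log|\gamma_j'|$ is Lipschitz with constant $C_0$. Put $\Gamma_j=\gamma_j\cdots\gamma_1$ and $\Gamma_0=\mathrm{id}$.*

*(a) If all $\Gamma_j$ are defined on an arc $I$ and $\sum|\Gamma_jI|\le1$, then $|\Gamma_j'|\le e^{C_0}|\Gamma_jI|/|I|$ on $I$.*

*(b) Suppose each $\gamma_{j+1}$ is defined within distance $\delta$ of $\Gamma_j(t)$, and $\sum_{j\ge0}|\Gamma_j'(t)|\le A$. Then, within distance $\min(\delta,C_0^{-1}\log2)/(2A)$ of $t$, all $\Gamma_j$ are defined and $\frac12\le\Gamma_j'/\Gamma_j'(t)\le2$.*

*Proof.* The oscillation of $\log|\Gamma_j'|$ on an arc $I$ is at most $C_0\sum_{i<j}|\Gamma_iI|$. This gives (a) directly. It gives (b) by induction on $j$, applied on each side of $t$. ■

*Proof of Theorem 2.* Since the critical values are distinct, a move is locally either a map between two intervals of monotonicity or, at a fold, the identity or the smooth reflection. Such maps persist under small perturbations. By compactness, finitely many of them certify that a curve is anchored. This proves openness.

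Every point has a decreasing $X$-move nearby. At a fold take the reflection, and elsewhere use a crossing of the same level in the opposite direction. The same holds for $U$. Call a decreasing $U$-move followed by a decreasing $X$-move a *double move*. By compactness there are $\delta>0$ and a finite family $\mathcal F$ of double moves, smooth on compact arcs, such that the $\delta$-neighbourhood of every point lies in the domain of one of them.

Replacing $U$ by $U(\cdot+s)$ turns a double move $T=\gamma_1\gamma_2$ into

$$T_s(t)=\gamma_1\big(\gamma_2(t+s)-s\big),\qquad\partial_tT_s>0,\qquad\partial_sT_s=\gamma_1'\cdot(\gamma_2'-1)>0 .$$

*Step 1.* For almost every $s$ the following holds:

(H) No composition of double moves has a fixed point with derivative 1.

Indeed, the compositions form countably many smooth branches $f_s(t)$, each with $\partial_sf_s>0$. The set $f_s(t)=t$ is locally a graph $s=s(t)$, and $s'(t)=0$ exactly when $f_s'(t)=1$. Sard's theorem gives the claim. Under (H), every such fixed point is a centre, for the composition or for its inverse.

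*Step 2. If (H) holds and the curve is not anchored, then it has no sink and every orbit under transfers is dense.*

The points not taken into any sink form a nonempty closed invariant set. Let $Z$ be a minimal nonempty closed invariant subset of it. Every orbit in $Z$ is dense in $Z$. We first note:

(∗) No open arc $B$ meeting $Z$ carries transfers $\gamma_n$ with $\gamma_n'\to0$ uniformly on $\bar B$.

Otherwise a subsequence of the arcs $\gamma_n\bar B$ shrinks to a point of $Z$, which some transfer $h$ takes into $B$. Then $(h\gamma_n)^2$ makes $B$ a sink for some large $n$, contrary to the definition of $Z$.

Suppose $Z\ne\mathbb T$. Let $t_0$ be the left end of a gap of $Z$, and put $t_j=T_j(t_{j-1})$, with $T_j\in\mathcal F$ defined within distance $\delta$ of $t_{j-1}$. Each $t_j$ is the left end of a gap. The $t_j$ are distinct, since by (H) a repeated one would be a centre. The lengths of these gaps therefore sum to at most 1.

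After dropping finitely many terms, all these gaps are shorter than $\delta$, so $T_j$ maps each onto the next. By Lemma 2(a), the derivatives of $T_j\cdots T_1$ at $t_0$ are summable. Lemma 2(b) now contradicts (∗). Hence $Z=\mathbb T$.

*Step 3. In the situation of Step 2, there are arbitrarily small shifts $s$ for which a composition of double moves has a fixed point.*

Take any sequence $t_j=T_j(t_{j-1})$ as above and a small $\epsilon>0$. After shifting the index, $|t_n-t_0|<\epsilon$ for some $n\ge1$. Assume $t_n\le t_0$. The other case is symmetric, with $s<0$.

Let $t_j(s)$ be the successive images of $t_0$ under the shifted maps. As long as all $t_j(s)\le t_j+\delta/2$, they increase with $s$, and $t_n(s)\ge t_n+cs$, where $c>0$ depends only on $\mathcal F$. So one of two things happens first, for some $s\le\epsilon/c$:

- $t_n(s)=t_0$, as required; or
- $t_j(s)=t_j+\delta/2$ for some $j<n$.

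In the second case, by monotonicity, the unshifted transfer $T_n\cdots T_{j+1}$ is defined on $[t_j,t_j+\delta/2]$ and maps it to an arc of length at most $\epsilon$.

If this happened for arbitrarily small $\epsilon$, a fixed closed arc $I$ would have arbitrarily short images. Since orbits are dense, some transfer $f$ would map $I$ into its interior. A closed subarc of $I\setminus f(I)$ has disjoint iterates under $f$, and Lemma 2(a) contradicts (∗).

*Step 4.* By Steps 1–3, arbitrarily near any curve there is either an anchored curve or one for which a composition $f$ of double moves fixes a point $t_0$. Consider the latter.

We may assume that $f$ is not the identity on any neighbourhood of $t_0$. If it is, replace $U$ by $U\circ\psi$, where $\psi\ge\mathrm{id}$ is a diffeomorphism close to the identity that fixes exactly the finitely many points visited by $t_0$. A decreasing $U$-move $\gamma$ becomes $\psi^{-1}\gamma\psi\le\gamma$. The new $f$ still fixes $t_0$, and $f(t)>t$ at all other nearby points.

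As $\partial_sf_s>0$, the intermediate value theorem now gives a fixed point of $f_s$ for all $s$ in an interval with endpoint 0. For almost every such $s$, (H) holds, so there is a sink. By Step 2 the shifted curve is anchored. ■

## Appendix C. Tame points

Part (b) of Lemma 1 is an elementary analogue of the relation between level and growth for leaves of foliations (Cantwell and Conlon, 1981), which also suggested the notion of depth.

*Proof of Lemma 1.* A *state* is a point on a bolt from $t$ together with the type, $X$ or $U$, of the next step. By T1, T2 and Lemma 2(b), there is $\delta>0$ with the following property. Every continuation from a state extends to its closed $\delta$-neighbourhood, with the derivative changed by a factor of at most 2, and it stays away from the critical values. No preimages appear or disappear away from critical values. Hence these extensions correspond one-to-one to the bolts that start, with a step of that type, at any given point of the neighbourhood.

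(a) Let $J$ be the $\delta$-neighbourhood of $t$. If a bolt of length $n$ starts and ends in $J$, then both it and its reversal have derivative at most $2Ce^{-cn}$ in modulus. These derivatives are reciprocal, so $n$ is bounded.

A cycle in a component meeting $J$ would give arbitrarily long bolts of this kind. All such components are therefore trees. In particular, none of the finitely many short nontrivial bolts from $t$ ends at $t$. After shrinking $J$, no nontrivial bolt leads from $J$ to $J$. This proves (a), and also shows that $t$ is not a centre.

(b) If the depth is at least $d$, the disjoint arcs (7) give at least $cn^d$ distinct points within $n$ steps of $t$. It remains to show that depth $d<\infty$ allows only $O(n^d)$ bolts.

Choose an even $N$ with $2Ce^{-cN}<\frac12$. Choose a finite set of states that contains the two states at $t$ and is $\delta/2$-dense among the states of each type. For each chosen state and each continuation of length $N$, draw an arrow to a chosen state of the same type within $\delta/2$ of its end. Keep only the states reachable from $t$.

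Each arrow is a contracting transfer from the closed $\delta$-neighbourhood of its tail into the open $\delta$-neighbourhood of its head. Directed paths from the two initial states correspond one-to-one to the bolts from $t$ whose length is a positive multiple of $N$.

Suppose that a directed path meets simple cycles $\mathcal C_1,\ldots,\mathcal C_r$ in turn, consecutive ones being different. Going twice round $\mathcal C_i$ defines a sink, with contraction $f_i$, centre $p_i$ and multiplier $\rho_i$. The connecting pieces of the path define transfers $h_i$. We check (4). We have $h_1(t)\ne p_1$, since $t$ is not a centre.

Suppose $h_{i+1}(p_i)=p_{i+1}$. Different pairs $(n,n')$ give different paths, so by (a) the arcs

$$f_{i+1}^{n'}h_{i+1}f_i^nh_i\cdots h_1J$$

are disjoint. Each has length $\asymp\rho_i^n\rho_{i+1}^{n'}$ and lies within distance $O(\rho_i^n\rho_{i+1}^{n'})$ of $p_{i+1}$. But arbitrarily many pairs $(n,n')$ give products within a fixed ratio of one another, a contradiction. Thus (4) holds, and $r\le d$.

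It follows that different simple cycles share no state, since otherwise we could alternate between them indefinitely. A path therefore never returns to a cycle it has left, and it meets at most $d$ cycles. Up to boundedly many choices, it is determined by its numbers of turns round them. This gives $O(n^d)$ bolts of length at most $n$.

(c) The finite system of arrows, with its strict inclusions, contractions and distance from the critical values, persists under small perturbations of the curve and of $t$. It still describes all bolts. So T1, T2 and the order of growth of the number of bolts persist, and by (b) so does the depth. ■
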